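# A Short Counting Proof of the Karypis–Kumar Edge-Cut Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Karypis and Kumar determined how the edge-cut of a bisection changes when a graph is coarsened by perfect matchings, assuming that the cut is proportional to the product of the separator bound, the average degree and the average edge weight. We prove their theorem in three sentences under the same assumption. The proof uses only the fraction of the edges that a matching contains. It needs no recurrence for the average edge weight and no constant rate of change for the degree. The same count gives their degree recurrence for tetrahedral meshes without boundary, under their averaging hypothesis, together with a missing correction term. We also recover their estimate for the length of a projected path, up to a necessary additive constant, in an explicit form of their probabilistic model.

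**Keywords:** Multilevel Partitioning, Graph Coarsening, Edge-Cut, Vertex Separators.

## 1 Introduction

A bisection divides the vertices of a graph into two halves, and its edge-cut is the total weight of the edges between them. Bisections with small edge-cut are used to distribute sparse computations among processors and to order sparse matrices. Finding the best one is NP-hard. Multilevel algorithms [1, 3, 5] therefore shrink the graph, bisect the small graph, and carry the answer back.

Karypis and Kumar [4] asked how much is lost by shrinking. Their main result, Theorem 1 of [4], is the recurrence

$$C_i\;\propto\;2^{1-\gamma}\left(1-\frac{\delta\beta^{i-1}}{d_0}\right)C_{i-1}\tag{1}$$

for the edge-cut $C_i$ after $i$ rounds of coarsening. Here $\gamma$ is the separator exponent, $d_0/\beta^i$ is the average degree at level $i$, and $\delta$ measures how heavy the matched edges are. The theorem assumes perfect matchings and a proportionality law for the edge-cut (Assumption 2 below).

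We give a simpler proof of (1) that uses only these two hypotheses. It shows where each factor comes from: the first records the halving of the vertex set, and the second is the fraction of the edge weight that survives. We then treat the two supporting calculations of [4], for degrees in 3D meshes and for projected paths. These are argued informally there, so we state the extra hypotheses they need. The proof of (1) depends on neither.

Section 2 recalls the algorithm and compares our argument with earlier work. Section 3 contains the proofs, and Section 4 describes their scope.

## 2 Multilevel Graph Bisection

**Coarsening Phase.** Start with a simple graph $G_0$ with positive edge weights. To obtain $G_{i+1}$ from $G_i=(V_i,E_i)$, choose a matching $M_i$ and contract its edges. Parallel edges are merged and their weights added, so the only weight lost is that of $M_i$. Random matching (RM) pairs a vertex with a random free neighbor, while heavy-edge matching (HEM) uses the heaviest available edge.

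**Initial Partitioning Phase.** The last graph $G_k$ is bisected.

**Uncoarsening Phase.** Each vertex of $G_0$ takes the side of its image in $G_k$. This preserves the edge-cut, and it preserves balance when the matchings are perfect. As in [4], we analyze the result without local refinement.

### 2.1 Comparison with Other Analyses

The only earlier proof of (1) that we know is the original one, which is itself not long. It expresses the remaining edge weight in terms of averages, derives a recurrence for the average edge weight, and substitutes this recurrence and one for the degree into the cut formula. The middle step requires the degree of the new graph, which depends on how many parallel edges were merged. That degree cancels in the last step.

Our proof removes the middle step and the substitution. The total weight is unaffected by merging, so the new degree never has to appear. We retain from [4, 5] the observation that contraction removes exactly the weight of the matching.

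Later analyses address different questions. Loukas and Vandergheynst [8] and Loukas [7] give spectral and cut guarantees for coarsening. Gottesbüren et al. [2] also consider the fraction of edges that survive a contraction, which they relate to modularity in order to study running time.

## 3 Analysis

A graph with $n$ vertices and average degree $d$ has $dn/2$ edges, and a perfect matching has $n/2$. Hence *a perfect matching contains the fraction $1/d$ of the edges*. We apply this first to edge weights and then to tetrahedra.

### 3.1 Definitions and Assumptions

Let $G_i$ have $n_i$ vertices, total edge weight $W_i>0$, average degree $d_i$ and average edge weight $\omega_i$. Let $C_i$ be the edge-cut of its bisection. As in [4], all matchings are perfect, so $n_{i+1}=n_i/2$.

Define $\delta_i$ so that the edges of $M_i$ have average weight $\delta_i\omega_i$. In [4], RM is modeled by $\delta_i=1$ and HEM by a constant $\delta_i\ge1$. The following assumptions also come from [4].

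**Assumption 1 (Small Separators).** *For fixed $\alpha$ and $\gamma$, every $G_i$ has a balanced separator with at most $\alpha n_i^\gamma$ vertices.*

**Assumption 2 (Size of the Edge-Cut).** $C_i\propto\alpha\, d_i\,\omega_i\,n_i^\gamma$.

### 3.2 Edge-Cut Analysis

**Theorem 1.** *If the matchings are perfect and Assumption 2 holds, then for $i\ge1$,*

$$C_i\;\propto\;2^{1-\gamma}\left(1-\frac{\delta_{i-1}}{d_{i-1}}\right)C_{i-1}.\tag{2}$$

*When $\delta_j=\delta$ and $d_j=d_0/\beta^j$ for all $j$, this is (1).*

**Proof.** Since $d_i\omega_i=2W_i/n_i$, Assumption 2 says that $C_i\propto W_i\,n_i^{\gamma-1}$. The matching $M_{i-1}$ contains the fraction $1/d_{i-1}$ of the edges, hence the fraction $\delta_{i-1}/d_{i-1}$ of the weight. Contracting it therefore multiplies $W$ by $1-\delta_{i-1}/d_{i-1}$ and, since it halves $n$, multiplies $n^{\gamma-1}$ by $2^{1-\gamma}$. ∎

The proof computes the change in $W_in_i^{\gamma-1}$ exactly. If the constant in Assumption 2 is the same at all levels, then (2) is an equality and

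$$\frac{C_k}{C_0}=2^{k(1-\gamma)}\prod_{i<k}\left(1-\frac{\delta_i}{d_i}\right).\tag{3}$$

If the constant only stays in an interval $[a,b]$ with $a>0$, then (2) and (3) hold within a factor $b/a$. This error does not grow with $k$, because only the constants at levels $0$ and $k$ enter (3). Below we take $a=b$; otherwise the bounds on $C_k$ are multiplied by $b/a$.

Assumption 2 cannot be omitted. In [4] it is described as a consequence of Assumption 1, but it is a separate hypothesis. For example, a unit-weight cycle on $2^r$ vertices coarsens to shorter unit-weight cycles. While $n_i\ge4$, Assumption 1 holds with $\alpha=1$ and $\gamma=1/2$, and we have $d_i=2$ and $\delta_i=1$. The best edge-cut is always $2$, whereas (3) would give $C_k=2^{-k/2}C_0$.

#### 3.2.1 2D Finite Element Meshes

Let $G_0$ be planar, and take Assumption 2 with the planar separator exponent $\gamma=1/2$ [6]. Every $G_i$ is simple and planar, so $d_i<6$. If all $\delta_i\ge\delta>0$, then (3) gives

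$$C_k\le\left(\sqrt2\,\Bigl(1-\frac\delta6\Bigr)\right)^kC_0 .$$

The base is less than $1.18$ for $\delta=1$ and less than $1.11$ for $\delta=1.3$. These are the RM and HEM constants of [4]. The bound does not require any $G_i$ to be maximally planar.

#### 3.2.2 3D Finite Element Meshes

Take Assumption 2 with $\gamma=2/3$, the separator exponent of well-shaped 3D meshes [9]. If all $\delta_i\ge1$ and $d_i\le12$, then (3) gives

$$C_k\le\left(2^{1/3}\cdot\tfrac{11}{12}\right)^kC_0,\qquad 2^{1/3}\cdot\tfrac{11}{12}\approx1.15 .$$

Equality holds in the case $\delta_i=1$, $d_i=12$ considered in [4].

The special role of degree $12$ becomes visible if we count surviving tetrahedra. Boundary effects are ignored in [4], so by a *mesh* we mean a closed 3-manifold glued from tetrahedra whose edges form a simple graph. Hypothesis (ii) below is the averaging hypothesis that [4] makes for RM.

**Theorem 2 (Degree of a Coarsened Mesh).** *Suppose that*

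*(i) $G_{i-1}$ and $G_i$ are graphs of meshes, and the tetrahedra of the second are those of the first that contain no edge of $M_{i-1}$;*

*(ii) the average number of tetrahedra around an edge is the same over $M_{i-1}$ as over $E_{i-1}$.*

*If $q$ tetrahedra contain two edges of $M_{i-1}$, then*

$$d_i-2=2\left(1-\frac6{d_{i-1}}\right)(d_{i-1}-2)+\frac{4q}{n_{i-1}}.\tag{4}$$

**Proof.** A mesh with $T$ tetrahedra has $2T$ triangles, and a closed 3-manifold has Euler characteristic zero. Thus $|E|=n+T$, that is, $d-2=2T/n$. By (ii), the matching accounts for the fraction $1/d_{i-1}$ of the $6T_{i-1}$ edge–tetrahedron incidences. This counts $q$ of the lost tetrahedra twice and the others once, so $T_i=(1-6/d_{i-1})T_{i-1}+q$. Multiply by $2/n_i=4/n_{i-1}$. ∎

For $q=0$, equation (4) expands to $d_i=2(d_{i-1}-7+12/d_{i-1})$, the formula in Theorem 2 of [4]. Degree $12$ is then a fixed point because exactly half of the tetrahedra survive.

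The last term of (4) is absent from [4], which counts each contraction separately, but it is needed. In the boundary of the four-dimensional cross-polytope, match $e_j$ with $-e_{j+1}$, with indices modulo $4$. Here $n_0=8$, $d_0=6$ and $q=2$. The coarse graph is $K_4$, so $d_1=3$. This agrees with (4), while the uncorrected formula gives $2$.

### 3.3 Vertex Separator Analysis

Theorem 1 already yields small vertex separators. If $G_0$ has unit edge weights, the projected bisection cuts $C_k$ edges, and one endpoint from each gives a balanced separator. Under the hypotheses of Section 3.2.1 with $\delta=1$, it has at most $1.18^kC_0$ vertices.

A smaller rate, about $1.06$, is estimated in [4] by projecting a path or cycle and dropping vertices along *jump-edges*. We use the same idea.

Let $P$ be a simple path or cycle in $G_i$ with $m$ vertices, each of which is a matched pair in $G_{i-1}$. For each edge of $P$, choose an edge of $G_{i-1}$ that was merged into it. If $P$ is a path, also choose a starting vertex in its first pair and a final vertex in its last. For each pair in turn, list the vertex where it is entered and the vertex where it is left. This gives a sequence $w_1,\dots,w_{2m}$ in which consecutive terms are equal or adjacent.

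Scan the sequence from the left. For $t\le2m-2$, *drop* $w_{t+1}$ if $w_t$ was kept and $w_tw_{t+2}$ is an edge. Keep all other terms. No two consecutive terms are dropped, so every pair retains a vertex. After merging repetitions, the kept terms form a simple path from $w_1$ to $w_{2m}$. If $P$ is a cycle, the edge $w_{2m}w_1$ closes this path. Call the result $P'$.

The next assumption makes explicit the probabilistic model used in the proof of Lemma 1 of [4].

**Assumption 3 (Jump-Edges).** *For each $t\le 2m-2$, given $m$ and given that $w_t$ is kept, $w_tw_{t+2}$ is an edge with probability at least $1/3$.*

**Lemma 1 (Path Projection).** *Under Assumption 3, $\;\mathbb E|P'|+1\le\frac32\,(\mathbb E|P|+1)$.*

**Proof.** Condition on $m$, and let $K$ be the expected number of kept terms. For $t\le2m-2$,

$$\Pr[w_{t+1}\text{ is dropped}]\ge\tfrac13\Pr[w_t\text{ is kept}].$$

Summing over $t$ gives $2m-K\ge(K-2)/3$, that is, $K+1\le\frac32(m+1)$. Now average over $m$. ∎

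This summation is the standard argument behind Wald's identity. The additive constant, which [4] neglects, is needed already when $m=1$ and $w_1\ne w_2$.

**Corollary 1.** *Let $S_k$ be a simple path or cycle in $G_k$ with at most $s$ vertices, and put $S_{i-1}=S_i'$. If Assumption 3 holds at each level, then $\mathbb E|S_0|<(3/2)^k(s+1)$.*

**Proof.** Apply Lemma 1 $k$ times. ∎

For $s=\phi n_k$ and $s=\alpha\sqrt{n_k}$, the bound is respectively

$$\bigl(\phi+n_k^{-1}\bigr)\left(\tfrac34\right)^kn_0\qquad\text{and}\qquad\bigl(\alpha+n_k^{-1/2}\bigr)\left(\tfrac{3}{\sqrt8}\right)^k\sqrt{n_0},$$

where $3/\sqrt8\approx1.06$. These are the size estimates in Lemmas 2 and 3 of [4], stated in expectation and with the end effect included. Like the argument there, the corollary only counts vertices. It does not show that $S_0$ remains a balanced separator.

## 4 Concluding Remarks

The edge-cut theorem of Karypis and Kumar follows at full strength from the fraction of the weight that a matching removes. The proof allows the degree and the quality of the matching to vary from level to level. It also explains the advantage of HEM in their model: among coarse graphs of a given size, the predicted edge-cut depends only on the surviving weight.

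The results are conditional, as are those of [4]. We have not proved that RM or HEM satisfies Assumption 2, Assumption 3 or the hypotheses of Theorem 2 on any particular family of meshes.
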